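# Online Factorization and Partition of Arbitrary Networks with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduced model of a network should predict how the network is traversed. We ask how well such a model can be learned from transitions when nothing is assumed about the network. We give a deterministic polynomial-time online algorithm with the following guarantee. On every sequence of $n$ transitions among $m$ states, and for all $r$ at once, its logarithmic loss is within $O(mr\log^4(mn))$ of the best model with $r$ meta-states chosen in hindsight. This is optimal up to the logarithmic factor, although finding the best model is NP-hard. For each fixed $r$, a polynomial-time variant has regret $m\,\mathrm{polylog}(mn)$ against all transition matrices of nonnegative rank $r$. For random walks we deduce oracle inequalities with no mixing time, no eigengap and no lower bound on the transition probabilities. We also obtain exact recovery of partitions whose states have only approximately equal transition laws.

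# 1 Introduction

Many networks are visible only through movement on them, such as trips in a city or transitions of a simulator. A network with $m$ vertices has about $m^2$ transition probabilities, often far more than the data can determine. One therefore merges vertices into $r$ meta-states, or factors the transition matrix through them. Either reduction leaves about $mr$ parameters.

Yang, Braverman, Zhao and Wang [22] proposed to learn these reductions online from a random walk. Their guarantees are asymptotic and depend on the mixing time and on a singular value gap. Their partition theorem needs exact lumpability, and they left the approximately lumpable case open. Later work gave finite-sample rates under structural assumptions [10, 19, 23, 24]. Real networks need not satisfy those assumptions, so a basic question remains. Can an efficient online learner do as well as the best reduced model of an *arbitrary* network, and pay only for the $mr$ parameters of that model?

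The obstacle is computational. A Bayesian mixture over all partitions has regret $O(mr\log n)$ in logarithmic loss, but takes exponential time (see [21] for mixtures of this kind). Fitting the best partition offline is NP-hard [8]. Learning each state separately gives regret $O(m^2\log n)$, and the standard convex relaxations for online matrix prediction give regret growing as $\sqrt n$ [7, 13].

We answer the question affirmatively for partitions. Our algorithm has a local guarantee: on **each of the $2^m$ sets of states**, it predicts as well as the best fixed next-state distribution for that set, up to $O(m\log^4(mn))$. Summing over the blocks of a partition gives regret $O(mr\log^4(mn))$, and $\Omega(mr)$ is necessary. To our knowledge, no polynomial-time algorithm was known to achieve regret $m\,\mathrm{poly}(r,\log(mn))$ against this class, even on data generated by one of its members. The method extends to nonnegative factorizations of any fixed rank, and it yields explicit partitions when the data come from a Markov chain.

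Several tools are borrowed. We choose forecasts that pass a family of tests, as in defensive forecasting [20], and find them by an inner no-regret loop, as in [17]. Our main test uses a log-determinant regularizer on a semidefinite relaxation, following Christiano [7]. The curvature of the loss absorbs variance terms, as in [18]. The new step is to center the relaxations at the algorithm's own earlier forecasts. Each time a forecast improves, a tighter relaxation becomes available, and this removes the factor $\sqrt n$. Earlier predictions are reused for a different purpose in [4].

**Notation:** Let $m,n\ge2$, $[m]=\{1,\dots,m\}$ and $L=\log(mn)>1$. The letter $C$ denotes absolute constants. The probability simplex on $[m]$ is $\Delta$, with vertices $\mathbf e_j$. We put
$$\Delta^\circ=\Big\{q\in\Delta:\min_jq_j\ge\frac1{mn}\Big\},\qquad p^\circ=\Big(1-\frac1n\Big)p+\frac{\mathbf 1}{mn}\in\Delta^\circ\quad(p\in\Delta).$$
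Functions, quotients and inequalities of vectors are entrywise. The $i$-th row of a matrix $Q$ is $Q_i$. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, and it satisfies $h^2(p,q)\le\mathrm{KL}(p\|q)$.

# 2 Preliminaries

**Transition Data:** The data are pairs $(i_t,j_t)\in[m]^2$ for $t=1,\dots,n$. A walk $s_0,s_1,\dots$ gives $(i_t,j_t)=(s_{t-1},s_t)$. Our regret bounds allow arbitrary pairs, so they also cover fragments of trajectories, such as taxi trips.

**The Learning Problem:** At time $t$ the learner sees $i_t$, announces $\hat q_t\in\Delta$, and then sees $j_t$. The horizon $n$ is known. The regret against a class $\mathcal Q$ of stochastic matrices is
$$\mathrm{Reg}(\mathcal Q)=\sup_{Q\in\mathcal Q}\sum_{t=1}^n\log\frac{Q_{i_t}(j_t)}{\hat q_t(j_t)}.$$
We consider two classes.

**Definition 1** (Factorized Models). *$\mathcal F_r$ consists of the products $UV$ of a stochastic $m\times r$ matrix $U$ and a stochastic $r\times m$ matrix $V$.*

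These are the transition matrices of nonnegative rank at most $r$, also called soft state aggregations [10].

**Definition 2** (Special Case: Lumped Models). *$\mathcal L_r\subset\mathcal F_r$ consists of the stochastic matrices whose rows are constant on the blocks of some partition of $[m]$ into at most $r$ blocks.*

The class $\mathcal L_r$ contains the reduced models of [9, 11] and the lumpable chains of [22] that have rank $r$. We handle both classes through the following local notion.

**Definition 3** (Flat Families). *Let $A\subset[m]$. A family $(p_i)_{i\in A}$ in $\Delta$ is $d$-flat if it spans a linear space of dimension at most $d$ and $p_i\le(1+\frac1{8d})p_{i'}$ for all $i,i'\in A$.*

A $1$-flat family is a single distribution shared by all states of $A$.

# 3 Method

The algorithm has an integer parameter $d\in[m]$. We take $d=1$ for partitions with any number of blocks, and $d=r$ for $\mathcal F_r$. Set
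$$\delta=\frac1{8d},\qquad B=105\,d^{3/2}L,\qquad\eta=\frac{10^{-5}}{B},\qquad\mathcal R=\{2^k:k\in\mathbb Z\}\cap[1/n,2].$$

## 3.1 A Family of Tests for Reduced Models

For $p,q,g\in\Delta^\circ$ we have the identity
$$\log\frac{p_j}{q_j}=\langle\mathbf e_j-q,\log g-\log q\rangle+\langle\mathbf e_j-q,\log p-\log g\rangle-\mathrm{KL}(q\|p).\tag{1}$$
Think of $p$ as the competitor on an unknown set $A$, of $q$ as the current forecast, and of $g$ as an earlier forecast. The first term involves only known vectors. The second, summed over visits to $A$, is linear in the unknown rank-one matrix $\mathbf 1_A(\log p-\log g)^\top$. We control each term by a test. If $g$ is about as close to $p$ as $q$ is, the last term of (1) pays for the variance of both tests.

A *test* consists of a convex function $\Psi$ on a vector space, with $\Psi(0)\le0$, and increments $G(i,q,j)$ in that space. It is *valid* if, for every point $Z$, state $i$ and forecast $q\in\Delta^\circ$,
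$$\max_j\Psi(Z+G(i,q,j))\le\Psi(Z)+1,\qquad\sum_jq_j\,e^{\Psi(Z+G(i,q,j))}\le e^{\Psi(Z)}.\tag{2}$$

**Row tests.** The parameters are a state $i_0$, *anchors* $g_0,\dots,g_{d-1}\in\Delta^\circ$, and coefficients $c\in([-2,2]\cap n^{-1}\mathbb Z)^{d-1}$. Let $\hat x^{(k)}$ be $g_k/g_0-\mathbf 1$ with its entries clipped to $[-\delta,\delta]$, and put
$$\ell_c=\log g_0+\log\Big(\mathbf 1+\sum_{k=1}^{d-1}c_k\hat x^{(k)}\Big).\tag{3}$$
For $d=1$ this is just $\log g_0$. With $f=(\ell_c-\log q)/B$, the test is
$$\Psi(Z)=Z\in\mathbb R,\qquad G(i,q,j)=\mathbb 1\{i=i_0\}\big(\eta\langle\mathbf e_j-q,f\rangle-\eta^2\langle q,f^2\rangle\big).$$

**Matrix tests.** The parameters are an anchor $g\in\Delta^\circ$ and a radius $\rho\in\mathcal R$. Let $\mathcal X$ be the set of positive definite $2m\times2m$ matrices $X$ whose diagonal entries are at most $2$ and which satisfy
$$\sum_jg_jX_{m+j,m+j}\le2\rho^2.$$
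For symmetric $Z$ define
$$\Psi(Z)=\max_{X\in\mathcal X}\ \langle Z,X\rangle+\log\det(X/2).\tag{4}$$
With $u=(\mathbf e_i,0)$ and $v=(0,\mathbf e_j-q)$ in $\mathbb R^{2m}$, the increment is
$$G(i,q,j)=\frac\eta2(uv^\top+vu^\top)-160\eta^2\sigma(q)\,uu^\top,\qquad\sigma(q)=\rho^2+\sum_k(q_k-8g_k)_+.\tag{5}$$

## 3.2 Algorithm for Online Prediction of Transitions

In each round the algorithm generates $K=\lceil n^2\log m\rceil$ *trial forecasts* and announces their mean. The trial forecasts become anchors in later rounds.

**Algorithm 1** Forecasting with Anchored Tests

**Initialize:** Open the trivial test $\Psi=0$, $G=0$.

**For** $t=1,\dots,n$:

1. Open a new copy of every row test and matrix test whose anchors are trial forecasts from earlier rounds. Each new copy $\alpha$ starts at $Z_\alpha=0$.
2. Observe $i_t$. Summing over all open tests, define
$$F(q,j)=\frac{\sum_\alpha\exp\Psi_\alpha(Z_\alpha+G_\alpha(i_t,q,j))}{\sum_\alpha\exp\Psi_\alpha(Z_\alpha)}.$$
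3. Let $w_1\in\Delta$ be uniform. For $k=1,\dots,K$, set $q_{t,k}=w_k^\circ$ and $w_{k+1}(j)\propto w_k(j)e^{F(q_{t,k},j)/n}$.
4. Announce $\hat q_t=K^{-1}\sum_kq_{t,k}$ and observe $j_t$.
5. For each open test, set $Z_\alpha\leftarrow Z_\alpha+K^{-1}\sum_kG_\alpha(i_t,q_{t,k},j_t)$.

The forecasts need not belong to $\mathcal L_r$. This is why the hardness of offline fitting does not apply.

## 3.3 Recovering a Partition from the Forecasts

**(1)** Run Algorithm 1 with $d=1$ on $n$ transitions. Let $N_i$ be the number of times with $i_t=i$, and let $\bar P_i$ be the mean forecast at those times.

**(2)** To obtain an approximately optimal partition, take $N_i$ copies of each point $\sqrt{\bar P_i}$ and form $r$ clusters. Use a polynomial-time constant-factor approximation for Euclidean $k$-means, such as [1]. Replace each center by the best data point in its cluster, which at most doubles the cost. The squared centers define $\hat Q\in\mathcal L_r$. Unvisited states are assigned arbitrarily.

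**(3)** To obtain a guarantee for each state, observe $n$ further transitions, of which $N_i'$ start at $i$. Let $\hat P_i$ be the forecast among $\hat q_1,\dots,\hat q_n$ that gives these $N_i'$ transitions the largest likelihood.

# 4 Theory

We first show that the algorithm passes every test. We then derive the regret bounds and apply them to random walks. All proofs are in Appendix A.

## 4.1 Passing the Tests

**Lemma 1** (Validity). *All row tests and matrix tests are valid.*

**Lemma 2** (Bounded Potentials). *Algorithm 1 runs in time $(mn)^{O(d)}$. On every sequence, every open test satisfies $\Psi_\alpha(Z_\alpha)\le CdL$ at all times.*

Write $\mathrm{Av}_t$ for the average over $q=q_{t,1},\dots,q_{t,K}$.

**Lemma 3** (Consequences of Passing). *Let $J\subset[n]$ be an interval, and suppose that all anchors below were generated before $J$.*

*(a) For every state $i$ and every $\ell_c$ as in (3),*
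$$\sum_{t\in J:\,i_t=i}\mathrm{Av}_t\Big[\langle\mathbf e_{j_t}-q,\ell_c-\log q\rangle-\frac{10^{-5}}{B^2}\big\langle q,(\ell_c-\log q)^2\big\rangle\Big]\le CB^2dL.$$

*(b) Fix an anchor $g$, a radius $\rho\in\mathcal R$ and a set $A\subset[m]$. Suppose that $\Theta_{ij}=\langle\phi_i,\psi_j\rangle$ for $i\in A$ and $j\in[m]$, where the vectors lie in a Hilbert space and satisfy*
$$\|\phi_i\|\le1,\qquad\|\psi_j\|\le B,\qquad\sum_jg_j\|\psi_j\|^2\le B^2\rho^2.$$
*Then*
$$\sum_{t\in J:\,i_t\in A}\mathrm{Av}_t\big[\langle\mathbf e_{j_t}-q,\Theta_{i_t}\rangle-0.0016\,\sigma(q)\big]\le CB^2mL.$$

In (b), variance is charged only at visits to $A$, although the test does not know $A$.

## 4.2 Regret of Algorithm 1

**Theorem 1** (Regret on Every Set of States). *For every sequence, every interval $I\subset[n]$, every $A\subset[m]$ and every $d$-flat family $(p_i)_{i\in A}$,*
$$\sum_{t\in I:\,i_t\in A}\log\frac{p_{i_t}(j_t)}{\hat q_t(j_t)}\le\begin{cases}CmL^4,&d=1,\\ Cmd^5L^6,&d\ge2.\end{cases}$$

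Our main result follows by summing over sets of states.

**Theorem 2** (Online Partition and Factorization).

*(a) With $d=1$, Algorithm 1 runs in time $\mathrm{poly}(m,n)$. On every sequence, and for all $r\in[m]$ simultaneously,*
$$\mathrm{Reg}(\mathcal L_r)\le CmrL^4.$$

*(b) With $d=r$, it runs in time $(mn)^{O(r)}$, and on every sequence*
$$\mathrm{Reg}(\mathcal F_r)\le m(CrL)^{r+6}.$$

*(c) If $2\le r\le m/2$ and $n\ge2mr$, then every forecaster has $\mathrm{Reg}(\mathcal L_r)\ge mr/24$ on some walk.*

Thus (a) is optimal up to $O(L^4)$ throughout the range of (c). Part (b) is optimal up to logarithmic factors for each fixed $r\ge2$.

**Remark 1.** Theorem 1 holds on every interval. If the competing lumped model changes $k-1$ times, the same algorithm therefore has regret at most $CkmrL^4$.

## 4.3 Estimation and Recovery from a Random Walk

Now let the data come from a Markov chain with an arbitrary transition matrix $P$ and an arbitrary initial law. Put $\mu_i=\mathbb EN_i/n$, which is the stationary distribution if the walk starts from it. Define
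$$\mathrm{OPT}(\mathcal Q)=\inf_{Q\in\mathcal Q}\sum_i\mu_i\,\mathrm{KL}(P_i\|Q_i).$$

**Theorem 3** (Oracle Inequalities). *The estimates of Section 3.3 satisfy*
$$\mathbb E\sum_i\frac{N_i}n\mathrm{KL}(P_i\|\bar P_i)\le\mathrm{OPT}(\mathcal L_r)+\frac{CmrL^4}n,\tag{6}$$
$$\mathbb E\sum_i\frac{N_i}nh^2(P_i,\hat Q_i)\le C\,\mathrm{OPT}(\mathcal L_r)+\frac{CmrL^4}n.\tag{7}$$
*If step (1) uses $d=r$, the left side of (6) is at most $\mathrm{OPT}(\mathcal F_r)+m(CrL)^{r+6}/n$.*

For the next result, let $A_i(\varepsilon)=\{k:h(P_k,P_i)\le\varepsilon\}$ and $N(A)=\sum_{k\in A}N_k$.

**Theorem 4** (Statewise Estimation and Exact Recovery). *With probability at least $1-1/(mn)$, for all $i\in[m]$ and all $\varepsilon\ge0$,*
$$h^2(\hat P_i,P_i)\le C\Big(L^2\varepsilon^2+\frac{mL^5}{N(A_i(\varepsilon))}+\frac{L^2}{N_i'}\Big).\tag{8}$$
*Suppose that rows in different blocks of a partition $S_1,\dots,S_r$ are at distance at least $\gamma>0$, and that rows in the same block are at distance at most $\gamma/(CL)$. On the same event, if*
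$$\min_aN(S_a)\ge\frac{CmL^5}{\gamma^2}\qquad\text{and}\qquad\min_iN_i'\ge\frac{CL^2}{\gamma^2},$$
*then $i$ and $k$ lie in the same block exactly when $h(\hat P_i,\hat P_k)\le\gamma/2$.*

Up to logarithms, the first two terms of (8) are the bound one would get by pooling the data of the states similar to $i$, if those states were known. The rest of the network is unrestricted.

**Remark 2.** Here approximate lumpability means that rows in a block are close in Hellinger distance. In a sparse metastable network this may hold only for a power $P^\tau$. Theorems 3 and 4 then apply to the walk observed every $\tau$ steps.

# 5 An Example

Take four blocks of size $m/4$, and let $u_a$ be uniform on $S_a$. For $0<\theta\le1/4$, let the rows in $S_1,S_2,S_3,S_4$ be
$$u_4,\qquad(1-\theta)u_4+\theta u_3,\qquad u_1,\qquad\mathbf 1/m.$$
The first two blocks differ only by rare trips to a popular destination.

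The fourth singular value of $P$ is at most $\sqrt2\,\theta$, and the first two row types are at total variation distance $\theta$. An error bound of order $\sqrt{m/n}$ in either metric separates them only when $n$ has order $m/\theta^2$.

Theorem 4 applies with $\gamma^2=\theta$. The walk restarts from the uniform distribution at least once every four steps. By Chernoff's bound, the conditions on visits hold with high probability once $n\ge CmL^5/\theta$.

# 6 Conclusions and Discussions

Competing online with the best partition of a network needs neither exponential time nor assumptions on the data. The closest earlier results compare as follows.

**(1)** The stochastic approximation methods of [16, 22] estimate principal components from Markov data, with rates that depend on a spectral gap and on mixing. Our bounds involve neither.

**(2)** The spectral estimators of [14, 15, 23] have total variation error of order $\sqrt{m/n}$, up to factors in the rank and other parameters. Without a lower bound on the entries, this implies only a KL error of the same order, up to logarithms. The $1/n$ rate in [24] assumes that nonzero entries are comparable to $1/m$, and [10] assumes anchor states. Theorem 3 gives the $1/n$ rate without these conditions and allows misspecification.

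**(3)** The clustering results of [19] have sharper logarithmic factors than Theorem 4. They concern exact block models with a fixed number of blocks of linear size.

**(4)** Sleeping-expert methods give regret bounds on each member of a listed family of groups [3], in time proportional to the size of the list. Theorem 1 treats all $2^m$ groups in polynomial time.

Three limitations remain. Algorithm 1 uses time and memory of high polynomial degree, so it does not retain the $O(mr)$ memory of [22], and we report no experiments. For $\mathcal F_r$, both time and regret are exponential in $r$. Finally, we do not treat general rank-$r$ matrices whose factors have negative entries.

# A Proof Details

## A.1 Proof of Lemma 1

Expectations in this proof are over $j\sim q$. We use $e^z\le1+z+z^2$ for $|z|\le1$.

For a row test, $\|\sum_kc_k\hat x^{(k)}\|_\infty\le1/4$, so $\|f\|_\infty\le(L+1)/B\le1$. The variable $\eta\langle\mathbf e_j-q,f\rangle$ has mean zero, absolute value at most $1$, and second moment at most $\eta^2\langle q,f^2\rangle$. This proves (2).

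For a matrix test, $\Psi$ is a maximum of affine functions, and $\Psi(0)\le0$ by Hadamard's inequality. Let $X$ attain the maximum in (4), and put
$$a=X^{1/2}u,\qquad b=X^{1/2}v,\qquad\xi=\eta\|a\|\|b\|,\qquad\beta=160\eta^2\sigma(q)\|a\|^2.$$
The diagonal constraints give $\|a\|\le\sqrt2$ and $\|b\|\le2\sqrt2$. Since $\sigma(q)\le5$, both $\xi$ and $\beta$ are at most $1/4$. Moreover $\mathbb Eb=0$ and
$$\mathbb E\|b\|^2\le\sum_kq_kX_{m+k,m+k}\le16\rho^2+2\sum_k(q_k-8g_k)_+\le16\sigma(q).$$
Hence $\mathbb E\xi^2\le\beta/10$.

The matrix $H=X^{1/2}GX^{1/2}$ has trace $\eta\langle a,b\rangle-\beta$ and satisfies $\|H\|_F\le\xi+\beta\le1/2$. Optimality of $X$ gives $\langle Z+X^{-1},Y-X\rangle\le0$ for all $Y\in\mathcal X$. Therefore
$$\begin{aligned}\Psi(Z+G)-\Psi(Z)&\le\sup_{Y\succ0}\big[\langle G,Y\rangle-\langle X^{-1},Y-X\rangle+\log\det(X^{-1}Y)\big]\\&=-\log\det(\mathrm{Id}-H)\le\operatorname{tr}H+\|H\|_F^2\le\zeta-\beta/2,\end{aligned}$$
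where $\zeta=\eta\langle a,b\rangle+2\xi^2$. We have $|\zeta|\le3\xi/2\le1$, and
$$\mathbb Ee^\zeta\le1+2\mathbb E\xi^2+\tfrac94\mathbb E\xi^2\le1+\beta/2.$$
Both parts of (2) follow. □

## A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By validity, $0\le F\le e$ and $\sum_jq_jF(q,j)\le1$. Since $w_k\le q_{t,k}/(1-1/n)$, we have $\sum_jw_k(j)F(q_{t,k},j)\le1+2/n$. Telescoping the normalizers in step 3 and applying Hoeffding's lemma gives, for every $j$,
$$\frac1n\sum_kF(q_{t,k},j)-\log m\le\sum_k\log\sum_{j'}w_k(j')e^{F(q_{t,k},j')/n}\le K\Big(\frac{1+2/n}n+\frac{e^2}{8n^2}\Big).$$
Thus $\mathrm{Av}_tF(q,j)\le1+4/n$ for every possible outcome $j$.

Each $e^{\Psi_\alpha}$ is convex, so step 5 multiplies $\sum_\alpha e^{\Psi_\alpha(Z_\alpha)}$ by at most $1+4/n$. Opening a test adds at most $1$ to this sum. The sum is therefore at most $e^4$ times the total number of tests. There are at most $nK\le(mn)^3$ anchors and $(4n+1)^{d-1}$ coefficient vectors, so the number of tests is $(mn)^{O(d)}$. This proves the bound on the potentials.

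Each value of (4) is the optimum of a determinant maximization problem with linear constraints, which can be computed to additive error $1/n$ in polynomial time. Errors of this size multiply $F$ by $1+O(1/n)$ and change only the constant $e^4$ above. The other operations are elementary. □

*Proof of Lemma 3.* Apply Lemma 2, at the end of $J$, to the copies opened at the start of $J$. Part (a) follows on multiplying by $B/\eta=10^5B^2$.

For (b), put $\phi_i=0$ outside $A$. Let $X^*$ be $n^{-2}\,\mathrm{Id}$ plus the Gram matrix of $\phi_1,\dots,\phi_m,\psi_1/B,\dots,\psi_m/B$. Then $X^*\in\mathcal X$, because $\rho\ge1/n$. Since $d\le m$,
$$\langle Z,X^*\rangle\le\Psi(Z)+2m\log(2n^2)\le CmL.$$
On the other hand, (5) gives
$$\langle Z,X^*\rangle\ge\sum_{t\in J:\,i_t\in A}\mathrm{Av}_t\Big[\frac\eta B\langle\mathbf e_{j_t}-q,\Theta_{i_t}\rangle-160\eta^2\sigma(q)\Big]-\frac{800\eta^2}n.$$
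Multiply by $B/\eta$ to conclude. □

## A.3 Proof of Theorem 1

We use two elementary inequalities, valid for $p,q\in\Delta^\circ$:
$$q\le2p+2(\sqrt q-\sqrt p)^2,\qquad\big\langle p,(\log p-\log q)^2\big\rangle\le9L^2h^2(p,q).\tag{9}$$
For the second, let $z=|\log(p_j/q_j)|\le L$. Then $(\sqrt{p_j}-\sqrt{q_j})^2=\max(p_j,q_j)(1-e^{-z/2})^2$, and $1-e^{-z/2}\ge z/(2+z)\ge z/(3L)$.

Replacing each $p_i$ by $p_i^\circ$ preserves flatness and lowers the sum in the theorem by at most $2$. So assume $p_i\in\Delta^\circ$.

**Step 1: choosing anchors.** This construction is used only in the analysis. For $t\in I$ with $i_t\in A$, let $g(t)$ be the trial forecast of round $t$ closest to $p_{i_t}$. Let $\rho_t$ be the smallest radius in $\mathcal R$ that is at least $h(g(t),p_{i_t})$. Every trial forecast $q$ of round $t$ then satisfies
$$\rho_t^2\le4h^2(q,p_{i_t})+4n^{-2}.\tag{10}$$

For each $\rho\in\mathcal R$ we maintain a *frame*. It consists of pairs $(p^{(k)},g_k)$ for $0\le k<d$, where $p^{(k)}$ belongs to the family, $g_k$ is a trial forecast, and $h(p^{(k)},g_k)\le\rho$. The frame is created at the first time with $\rho_t=\rho$, with all pairs equal to $(p_{i_t},g(t))$.

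For this frame write $x(p)=p/p^{(0)}-\mathbf 1$. The vectors $x(p_i)$ have sup norm at most $\delta$ and span a space of dimension $d'\le d-1$. Choose a basis of this space with the largest absolute determinant among vectors of sup norm $1$. Scale it by $1/(4dn)$ to obtain $z_1,\dots,z_{d'}$. The frame *covers* $p_i$ if
$$x(p_i)=\sum_kc_kz_k\quad\text{with all }|c_k|\le2.$$

Suppose that at a later time $\rho_t=\rho$ and $p_{i_t}$ is not covered. Choose $k$ with $|c_k|>2$, replace $z_k$ by $x(p_{i_t})$, and replace the $k$-th pair by $(p_{i_t},g(t))$. This is the exchange step for barycentric spanners [2]. It more than doubles the absolute determinant, so it occurs at most $(d-1)\log_2(4dn)$ times per frame.

Call creations and exchanges *updates*. There are at most $CL$ updates if $d=1$, and at most $CdL^2$ in general. Each update time contributes at most $L$ to the regret. Removing these times divides $I$ into intervals on which no frame changes.

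Fix one such interval $J$. Assign to each $i\in A$ visited in $J$ the smallest radius $\rho(i)$ whose frame covers $p_i$. Since $J$ contains no update, this radius exists and
$$\rho(i_t)\le\rho_t\qquad(t\in J,\ i_t\in A).\tag{11}$$
Let $A_\rho$ be the set of states assigned radius $\rho$. If $d=1$, every existing frame covers the whole family, so at most one $A_\rho$ is nonempty.

**Step 2: the error of a frame.** Fix $\rho$ with $A_\rho$ nonempty, and write $x^{(k)}=x(p^{(k)})$. For $i\in A_\rho$, round its covering coefficients to the grid $n^{-1}\mathbb Z\cap[-2,2]$ and pad with zeros, obtaining $c^i\in[-2,2]^{d-1}$.

A slot that has been exchanged has $z_k=x^{(k)}$. A slot that has not has $x^{(k)}=0$ and $\|z_k\|_\infty=1/(4dn)$. Hence $\|x(p_i)-\sum_kc^i_kx^{(k)}\|_\infty\le1/n$. Using the anchors of the frame in (3), define
$$\Theta_i=\log p^{(0)}+\log\Big(\mathbf 1+\sum_kc^i_kx^{(k)}\Big)-\ell_{c^i}.$$
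Then
$$\|\log p_i-\ell_{c^i}-\Theta_i\|_\infty\le2/n.\tag{12}$$

Let $D_j=\max_k|\log(p^{(k)}(j)/g_k(j))|\le L$. Every $p$ in the family satisfies $p\le2p^{(k)}$ for all $k$, so (9) gives $\langle p,D^2\rangle\le18dL^2\rho^2$. Applying (9) again, for every $q\in\Delta^\circ$,
$$\langle q,D^2\rangle\le36dL^2\rho^2+2L^2h^2(q,p).\tag{13}$$
In particular $\langle g_0,D^2\rangle\le38dL^2\rho^2$.

We claim that
$$\Theta_{ij}=\langle\phi_i,\psi_j\rangle\qquad\text{with}\qquad\|\phi_i\|\le1,\quad\|\psi_j\|\le17dD_j.\tag{14}$$
For $d=1$, take $\phi_i=1$ and $\psi_j=\log(p^{(0)}(j)/g_0(j))$. In general, put
$$a_i=\frac{c^i}{4\sqrt d},\qquad b_j=4\sqrt d\,\big(x^{(k)}_j\big)_{k=1}^{d-1},\qquad\hat b_j=4\sqrt d\,\big(\hat x^{(k)}_j\big)_{k=1}^{d-1}.$$
All three have Euclidean norm at most $1/2$. The map sending $s$ to $e^s-1$ clipped to $[-\delta,\delta]$ is $(1+\delta)$-Lipschitz. Thus $|x^{(k)}_j-\hat x^{(k)}_j|\le3D_j$, and $\|b_j-\hat b_j\|\le12dD_j$. The power series of the logarithm writes $\Theta_{ij}$ as the inner product of
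$$1\oplus\bigoplus_{s\ge1}a_i^{\otimes s}\qquad\text{and}\qquad\log\frac{p^{(0)}(j)}{g_0(j)}\oplus\bigoplus_{s\ge1}\frac{(-1)^{s-1}}s\big(b_j^{\otimes s}-\hat b_j^{\otimes s}\big).$$
Since $\|b_j^{\otimes s}-\hat b_j^{\otimes s}\|\le s2^{1-s}\|b_j-\hat b_j\|$, their squared norms are at most $4/3$ and $193d^2D_j^2$. Rescaling proves (14).

As $17^2\cdot38\le105^2$, Lemma 3(b) applies to $\Theta$ with anchor $g_0$, radius $\rho$ and set $A_\rho$.

**Step 3: absorbing the variance.** Let $t\in J$ with $i=i_t\in A_\rho$, and let $q$ be a trial forecast of round $t$. Put $\omega=h^2(q,p_i)+n^{-2}$. By (10) and (11), $\rho^2\le4\omega$.

From (9) and $p_i\le2p^{(0)}$,
$$q\le8g_0+8\big(\sqrt{p^{(0)}}-\sqrt{g_0}\big)^2+2\big(\sqrt q-\sqrt{p_i}\big)^2.$$
Hence $\sigma(q)\le9\rho^2+2h^2(q,p_i)\le38\omega$. By (9) and (12)–(14),
$$\big\langle q,(\ell_{c^i}-\log q)^2\big\rangle\le3\big[9L^2h^2(q,p_i)+289d^2\langle q,D^2\rangle+4n^{-2}\big]\le12B^2\omega.$$
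The two penalties in Lemma 3 therefore add up to at most $\omega\le\mathrm{KL}(q\|p_i)+n^{-2}$. Finally, as in (1), inequality (12) gives
$$\log\frac{p_i(j_t)}{q(j_t)}\le\langle\mathbf e_{j_t}-q,\ell_{c^i}-\log q\rangle+\langle\mathbf e_{j_t}-q,\Theta_i\rangle-\mathrm{KL}(q\|p_i)+\frac4n.$$
So the left side is at most the sum of the two bracketed expressions in Lemma 3, plus $5/n$.

**Step 4: summation.** By Jensen's inequality, $-\log\hat q_t(j_t)\le\mathrm{Av}_t[-\log q(j_t)]$. Apply Lemma 3(a) once for each state, and Lemma 3(b) once for each nonempty $A_\rho$. The regret on $J$ is at most
$$CB^2mL\big(d+\#\{\rho:A_\rho\ne\emptyset\}\big)+5.$$
This is at most $CmL^3$ for $d=1$, and at most $Cmd^4L^4$ in general. Multiplying by the number of intervals and adding the update times proves the theorem. □

## A.4 Proof of Theorem 2

The running times follow from Lemma 2.

(a) Apply Theorem 1 to each block of the competing partition.

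(b) Given $UV\in\mathcal F_r$, replace each entry $U_{ia}$ by $(1-1/n)U_{ia}+1/(nr)$. This lowers the log-likelihood by at most $2$. Cover $[1/(nr),1]$ by at most $10rL$ intervals whose endpoints have ratio $1+1/(8r)$. Group the states according to the intervals containing their $r$ coefficients. This gives at most $(10rL)^r$ groups. Because $V\ge0$, the rows of $UV$ in each group form an $r$-flat family. Summing Theorem 1 over the groups proves the claim.

(c) We use Shtarkov's argument [5, Chapter 9]. From a fixed initial state, a forecaster assigns total probability $1$ to all walks of length $n$. Its worst regret is therefore at least
$$\log\sum_{\text{walks}}\ \sup_{Q\in\mathcal L_r}Q(\text{walk}).\tag{15}$$
Call $r-1$ states hubs and the other $k=m-r+1$ states leaves, and start at a leaf. Restrict to matrices in which every leaf moves to a uniform hub and each hub has its own distribution on the leaves. These matrices lie in $\mathcal L_r$. The sum in (15) is then at least $\mathbb E\prod_a\Sigma(M_a)$, where the $M_a$ count $\lfloor n/2\rfloor$ independent uniform choices of a hub, and
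$$\Sigma(M)=\sum_{y\in[k]^M}\ \max_\nu\prod_{t=1}^M\nu(y_t).$$

Summing over the last symbol shows that $\Sigma$ is nondecreasing, and $\Sigma(0)=1$. Taking $\nu$ to be the empirical distribution gives $\Sigma(M)\ge(k/M)^M$. Thus $\Sigma(M_0)\ge2^{M_0}$ for $M_0=\lfloor k/2\rfloor\ge m/4$.

Each $M_a$ is binomial with mean at least $m$, so it is at least $M_0$ with probability at least $1/2$. By Jensen's inequality, (15) is at least $(r-1)(m/8)\log2\ge mr/24$. □

## A.5 Proof of Theorem 3

We pass from regret to risk in the standard way; see [12] for this approach to chains without mixing. Fix $Q\in\mathcal L_r$. Since $\hat q_t$ is determined before $j_t$ is drawn, Theorem 2(a) gives
$$\mathbb E\sum_t\mathrm{KL}(P_{i_t}\|\hat q_t)=\mathbb E\sum_t\log\frac{P_{i_t}(j_t)}{\hat q_t(j_t)}\le n\sum_i\mu_i\mathrm{KL}(P_i\|Q_i)+CmrL^4.$$
Convexity of KL in its second argument proves (6). The proof for $\mathcal F_r$ is the same, using Theorem 2(b).

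For (7), use the pseudometric $\mathsf d(Q,Q')^2=\sum_i(N_i/n)h^2(Q_i,Q_i')$. The clustering guarantee is $\mathsf d(\bar P,\hat Q)\le C\,\mathsf d(\bar P,Q)$ for every $Q\in\mathcal L_r$. By the triangle inequality,
$$\mathsf d(P,\hat Q)^2\le C\,\mathsf d(P,\bar P)^2+C\,\mathsf d(P,Q)^2.$$
Take expectations, and use $h^2\le\mathrm{KL}$ and (6). □

## A.6 Proof of Theorem 4

The forecasts form a list of candidates from which each state selects with its own data, as in semi-verified learning [6].

For $p\in\Delta$ and $q\in\Delta^\circ$,
$$\mathbb E_{j\sim p}\sqrt{q_j/p_j}=1-\tfrac12h^2(p,q),\qquad\mathbb E_{j\sim p}(p_j/q_j)^{1/L}\le1+11h^2(p,q).\tag{16}$$
To check the second relation, put $\lambda=1/L$ and $\varphi(x)=x^{1+\lambda}-(1+\lambda)x+\lambda$. The expectation equals $1+\sum_jq_j\varphi(p_j/q_j)$. For $x\le4$, we have $\varphi(x)\le\lambda(x-1)^2\le9(\sqrt x-1)^2$. For $4\le x\le e^L$, we have $\varphi(x)\le ex\le11(\sqrt x-1)^2$.

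Fix a set $A$, one half of the trajectory, and forecasts $q_t\in\Delta^\circ$ that are determined before $j_t$ is drawn. Summing over the times in that half with $i_t\in A$, put
$$R(q)=\sum\log\frac{P_{i_t}(j_t)}{q_t(j_t)},\qquad H(q)=\sum h^2(P_{i_t},q_t).$$
By (16) and successive conditioning, $e^{(H-R)/2}$ and $e^{R/L-11H}$ have expectation at most $1$. So, except with probability $2(mn)^{-4}$,
$$H(q)-8L\le R(q)\le11L\,H(q)+4L^2.\tag{17}$$

In the first half, apply (17) to each of the at most $m^2$ pairs $(i,A_i(\varepsilon))$, both with $q_t=\hat q_t$ and with $q_t=P_i^\circ$. In the second half, apply it to each singleton $\{i\}$ and each constant forecast from the list $\hat q_1,\dots,\hat q_n$. All these inequalities hold with probability at least $1-1/(mn)$.

Fix $i$ and $A=A_i(\varepsilon)$. We may assume $N(A)>0$ and $N_i'>0$. In the first half, Theorem 1 gives $R(\hat q)\le R(P_i^\circ)+CmL^4$. For $k\in A$ we have $h^2(P_k,P_i^\circ)\le2\varepsilon^2+4/n$. Hence (17) gives
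$$H(\hat q)\le22L\,N(A)\varepsilon^2+CmL^4.$$
By averaging and the triangle inequality, some forecast $q^*$ in the list satisfies
$$h^2(P_i,q^*)\le CL\varepsilon^2+CmL^4/N(A).$$

In the second half, $R(\hat P_i)\le R(q^*)$ by the choice of $\hat P_i$. Applying (17) to both sides,
$$N_i'\,h^2(P_i,\hat P_i)\le11L\,N_i'\,h^2(P_i,q^*)+12L^2.$$
This proves (8).

For exact recovery, take $\varepsilon$ to be the largest distance within a block, so that $A_i(\varepsilon)$ contains the block of $i$. With a sufficiently large constant in the hypotheses, $\varepsilon\le\gamma/4$, and (8) gives $h(\hat P_i,P_i)\le\gamma/8$ for every $i$. Estimated rows in the same block are then within $\gamma/2$ of each other, and those in different blocks are at least $3\gamma/4$ apart. □
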